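\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bias}{\operatorname{B}_D}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hf}{\widehat f}
\newcommand{\hr}{\widehat r}

\title{Agnostic Learning of Functions of a Few Smooth Features\\ from Gaussian Point Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
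Let $f:\R^n\to[-1,1]$ be an arbitrary measurable function of a Gaussian input, available through point queries. The second-moment matrix of the gradient is the standard tool for approximating a function by $g(p_1,\dots,p_k)$ when the features $p_i$ are linear. We treat nonlinear features. We prove that if a \emph{single} feature from a class can be fitted by regression on small Gaussian neighborhoods, then a dimension-free number of such regressions yields a surrogate that competes with \emph{every} Lipschitz function of $k$ smooth features from that class. In particular, take any dictionary of $K$ functions, features in its span with total Dirichlet energy at most $S$, and $1$-Lipschitz links $g$. The best mean squared error is then matched to within $\epsilon$ from $KQ$ nonadaptive queries and $Q$ linear least-squares problems, where $Q=(kS/\epsilon)^{O(S^4/\epsilon^8)}$ depends on neither $n$ nor the dictionary. The surrogate uses up to $Q$ shifted and rescaled features instead of $k$. We show that growth exponential in a power of $S$ is unavoidable, and that dispensing with the shifted features in polynomial time would solve a gap version of the best separable state problem.
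\end{abstract}

\section{Introduction}\label{sec:intro}

A recurring task in approximation theory and machine learning is to replace an expensive function $f$ of $n$ variables with a surrogate built from finitely many of its values. When $n$ is large, one usually hopes that
\begin{equation}\label{eq:model}
f(x)\approx g\big(p_1(x),\dots,p_k(x)\big)
\end{equation}
for a few \emph{features} $p_i$ and a \emph{link} $g$, all unknown. With linear features this is ridge approximation, and candidate features are read from the leading eigenvectors of the second-moment matrix $\E[\nabla f\,\nabla f^*]$ \cite{Con}. Eftekhari, Wakin, Li and Constantine \cite{EWLC} estimated this matrix, without structural assumptions on it, from the values of $f$ at random centers and at random neighbors of each center.

The matrix is a means to \eqref{eq:model}, and it stops serving that purpose when the features are nonlinear. For a Gaussian input and $f(x)=g(\|x\|_2^2)$, one feature describes $f$ exactly, yet the matrix is a multiple of the identity. It is therefore common to seek the features in the span of a dictionary of nonlinear functions \cite{BMPZ,NP}, which leads to a nonconvex problem. Without the link, the same search would be linear regression. This contrast suggests our goal.

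\begin{itemize}
\item[]\textbf{Objective:} \emph{Given a method for fitting one feature from a class $\C$, use point queries to approximate an arbitrary bounded $f$ nearly as well as the best model \eqref{eq:model} with features in $\C$.}
\end{itemize}

We meet this objective for Gaussian inputs, Lipschitz links and smooth features. The guarantee is \emph{agnostic}: $f$ need not be smooth, nor close to any model of the form \eqref{eq:model}.

\subsection{Approach}

We keep the design of centers and neighbors from \cite{EWLC}, but retain more than a gradient from each neighborhood. Let $\gamma$ be the standard Gaussian measure on $\R^n$. The \emph{patch} of a function $\psi$ with center $u\in\R^n$ and scale $t\in(0,1)$ is
\[
\psi_{t,u}(z):=\psi\big(\sqrt{1-t^2}\,u+tz\big).
\]
For $u\sim\gamma$ this is a random element of $L^2(\gamma)$, with \emph{second-moment operator}
\begin{equation}\label{eq:operator}
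\Sigma_t[\psi]:=\E_u\big[\psi_{t,u}\otimes\psi_{t,u}\big].
\end{equation}
If $\psi$ has a bounded continuous gradient, the compression of $t^{-2}\Sigma_t[\psi]$ to linear functions tends to $\E[\nabla\psi\nabla\psi^*]$ as $t\to0$. The full operator has trace $\E[\psi^2]$, so a dimension-free number of centers determines it in operator norm.

Algorithm~\ref{alg} uses this fact in three steps. It draws patches of the current residual. It regresses the patch at each center on the features near \emph{every} center. It then multiplies a few of the resulting local fits. We prove that if the residual correlates with any smooth model \eqref{eq:model}, then it correlates with a random product of local fits, and this product can be used to improve the surrogate. For a dictionary $\Phi:\R^n\to\R^K$, the outcome is
\begin{equation}\label{eq:rough}
\E(f-\hf)^2\le\inf_{g,A}\E\big(f-g(A^*\Phi)\big)^2+\epsilon ,
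\end{equation}
where $g$ ranges over $1$-Lipschitz links and $A\in\R^{K\times k}$ over matrices with $\E\|\nabla(A^*\Phi)\|_F^2\le S$. For fixed $k,S,\epsilon$, the number of queries is linear in $K$ and the arithmetic cost is $O(K^3+nK)$.

\begin{algorithm}[t]
\caption{for building a surrogate of $f$ from local regressions}\label{alg}
\smallskip
\textbf{Input:} An oracle for $f:\R^n\to[-1,1]$, a base learner (Assumption~\ref{ass}), and the parameters in \eqref{eq:params} and \eqref{eq:scales}.

\smallskip
\textbf{Output:} A surrogate $\hf:\R^n\to[-1,1]$.

\smallskip
\textbf{Subroutine} $\mathrm{Test}(\psi,\widehat\psi,h)$\textbf{:} Let $c$ be the average of $(\psi-\widehat\psi)h$ over $N$ fresh points from $\gamma$. If $|c|\ge2\theta$, the test \emph{fires} and $\widehat\psi$ is replaced by $\clip(\widehat\psi+\theta\sign(c)h)$.

\smallskip
\textbf{Body:} Start from $\hf=0$ and repeat the following round.
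\begin{enumerate}
\item Set $r=(f-\hf)/2$ and draw centers $u_1,\dots,u_N$ independently from $\gamma$.
\item For each $t\in\T$, set $r_j=r_{t,u_j}$ and $\hr_j=0$ for $j\le N$. Repeat the following sweep until a whole sweep passes in which no test fires. For all $j,l\le N$:
\begin{itemize}
\item run $\mathrm{Test}(r_j,\hr_j,h)$ with $h=1$ and with $h=\hr_l$;
\item for each $t'\in\T'$, run the base learner $N$ times on $\big(\alpha,t',u_l,(r_j-\hr_j)/2\big)$, and then run $\mathrm{Test}(r_j,\hr_j,h)$ with each output $h$.
\end{itemize}
\item For each $t\in\T$, draw $N$ independent random products \eqref{eq:product} of the fits obtained at scale $t$. Run $\mathrm{Test}(f,\hf,h)$ with each product $h$, with $h=\hf$, and with $h=\sign\hf$. As soon as a test fires, begin a new round. If none fires, return $\hf$.
\end{enumerate}
As a safeguard, return the current $\hf$ after $2\theta^{-2}$ rounds, or after $2N\theta^{-2}$ sweeps at one scale of one round.
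\end{algorithm}

\subsection{Contribution and Organization}

Our main result, Theorem~\ref{thm:main}, reduces learning with an unknown link and $k$ unknown features to regression on one feature. The reduction treats the feature class as a black box, and its overhead depends on neither the class nor the dimension. Theorem~\ref{thm:dict} derives \eqref{eq:rough} for every dictionary, and also covers the uniform measure on a cube. Corollary~\ref{cor:bool} passes from a noise-stable Boolean class with a base learner to all Boolean combinations of $k$ of its members.

For linear features, a guarantee like \eqref{eq:rough} is due to Diakonikolas, Kane, Kontonis, Tzamos and Zarifis \cite{DKKTZ}. For general dictionaries, and even for additive features $\sum_i\phi_i(x_i)$, we know of no earlier algorithm achieving \eqref{eq:rough} in time polynomial in $n$ and $K$ with an exponent independent of $\epsilon$.

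Section~\ref{sec:problem} fixes the setting and Section~\ref{sec:results} states the guarantees and their limits. Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:theory} proves the theorems from four lemmas, which are established in the appendices.

\section{Problem Statement and Approach}\label{sec:problem}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\gamma)$, with $\|p\|^2=\sum_i\|p_i\|^2$ for vector-valued $p$. Euclidean and operator norms are written $\|\cdot\|_2$. The map $\clip$ projects $\R$ onto $[-1,1]$, and $\sign0=1$. Costs are counted in exact real arithmetic.

Fix a measurable $f:\R^n\to[-1,1]$, a class $\C$ of measurable functions, integers $k\ge1$ and $D\ge2$, and numbers $L\ge1$ and $\epsilon\in(0,1/2]$. A pair $(g,p)$ is \emph{admissible} if
\[
p=(p_1,\dots,p_k)\in\C^k,\qquad \max_i\|p_i\|\le1,\qquad g:\R^k\to[-1,1]\text{ is $L$-Lipschitz}.
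\]
Let $\Pi_j$ be the orthogonal projection onto the span of the Hermite polynomials of degree $j$, and let $\Pi=\Pi_0+\dots+\Pi_D$. Smoothness enters only through the bias
\begin{equation}\label{eq:bias}
\bias(g,p):=L\|p-\Pi p\|+\|g(p)-\Pi[g(p)]\|.
\end{equation}
If $p$ is locally Lipschitz, then \eqref{eq:energy} gives
\begin{equation}\label{eq:biasbound}
\bias(g,p)\le2L\sqrt{\E\|\nabla p\|_F^2/D}.
\end{equation}

With $C_0$ a sufficiently large universal constant, the parameters of Algorithm~\ref{alg} are
\begin{equation}\label{eq:params}
R=\Big(\frac{kLD}{\epsilon}\Big)^{C_0D^2},\quad s=R^{-5},\quad \lambda=s^{2D+4},\quad\theta=\lambda^{4D},\quad N=\lceil\theta^{-5}\rceil,\quad\alpha=13\sqrt\theta .
\end{equation}
With $t_0=1/\sqrt D$, the scales used for the residual and for the features are, respectively,
\begin{equation}\label{eq:scales}
\T=\{l\,s\,t_0:\ l=1,\dots,D+1\},\qquad \T'=\{l\,\lambda\,t_0:\ l=1,\dots,D+1\}.
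\end{equation}

For $0<t\le t_0$, let $(\zeta_1,\dots,\zeta_D)$ be a centered Gaussian vector in $(\R^n)^D$ with covariance $(I_D-t^2\mathbf 1\mathbf 1^*)\otimes I_n$. If $x\sim\gamma$ is independent of it, then $tx+\zeta_1,\dots,tx+\zeta_D$ are \emph{independent} standard Gaussian vectors. A \emph{random product} of the local fits $\hr_1,\dots,\hr_N$ is the function
\begin{equation}\label{eq:product}
h(x)=\prod_{i=1}^D\hr_{j_i}(tx+\zeta_i),
\end{equation}
where $\zeta$ is drawn as above and $j_1,\dots,j_D$ are independent and uniform on $\{1,\dots,N\}$.

The reason that $N$ need not grow with $n$ is the following counterpart of \cite[Proposition 1]{EWLC}, proved in Appendix~\ref{app:props}.

\begin{proposition}\label{prop:conc}
Let $v_1,\dots,v_N$ be independent copies of a random element $v$ of the unit ball of $L^2(\gamma)$. Except with probability $1/(N\theta^2)$,
\[
\Big\|\frac1N\sum_{j}v_j\otimes v_j-\E[v\otimes v]\Big\|_2\le\theta .
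\]
\end{proposition}

\section{Theoretical Guarantees}\label{sec:results}

\subsection{Learnability of a Single Feature}

We require that a correlation with one feature can be detected on a patch.

\begin{assumption}[Base learner]\label{ass}
There is a randomized procedure with the following behavior. It receives $\alpha,t\in(0,1)$, a center $u\in\R^n$ and query access to a function $\phi:\R^n\to[-1,1]$. It returns a function $h:\R^n\to[-1,1]$ that can be evaluated without further access to $\phi$. If some $p\in\C$ satisfies $p_{t,u}\in L^2(\gamma)$ and
\begin{equation}\label{eq:premise}
|\ip{\phi}{p_{t,u}}|\ge\alpha\max(1,\|p_{t,u}\|),
\end{equation}
then $|\ip{\phi}{h}|\ge\alpha^2/100$ with probability at least $1/2$.
\end{assumption}

Least squares is such a procedure, as we verify in Appendix~\ref{app:props}.

\begin{proposition}\label{prop:ls}
Suppose that $\C$ is closed under multiplication by scalars in $[-1,1]$. Suppose also that, for some $K\ge1$, the Rademacher average of $\{\clip\circ\,p:p\in\C\}$ on any $m$ points is at most $\sqrt{K/m}$. Draw $m=\lceil4\cdot10^6K/\alpha^4\rceil$ points from $\gamma$, find $p\in\C$ that minimizes the empirical mean of $(\phi-p_{t,u})^2$ to within $\alpha^2/320$, and return $h=\clip\circ\,p_{t,u}$. This procedure satisfies Assumption~\ref{ass}.
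\end{proposition}

\subsection{Performance of Algorithm~\ref{alg}}

\begin{theorem}[Reduction to one feature]\label{thm:main}
In the setting of Section~\ref{sec:problem}, suppose that $\C$ satisfies Assumption~\ref{ass}. With probability at least $0.99$, the output of Algorithm~\ref{alg} satisfies, simultaneously for all admissible $(g,p)$,
\begin{align}
\|f-\hf\|^2&\le\|f-g(p)\|^2+\epsilon+2\bias(g,p),\label{eq:l2}\\
\ip{f}{\sign\hf}&\ge\ip{f}{g(p)}-\epsilon-\bias(g,p).\label{eq:corr}
\end{align}
Moreover, the following hold with $Q=(kLD/\epsilon)^{O(D^4)}$.
\begin{itemize}
\item The base learner is called at most $Q$ times, with $\alpha\ge1/Q$. Answering one of its queries takes one evaluation of $f$, at most $Q$ evaluations of its earlier outputs, and at most $nQ$ operations.
\item All remaining work takes at most $Q$ evaluations of $f$ and of these outputs, and $nQ$ operations.
\item The surrogate is $\hf(x)=H\big(h_1(a_1x+b_1),\dots,h_Q(a_Qx+b_Q)\big)$, where the $h_i$ are outputs of the base learner, $a_i\in(0,1)$, $b_i\in\R^n$, and $H$ is an explicit circuit of size at most $Q$.
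\end{itemize}
\end{theorem}

The next theorem specializes to the span of a dictionary. Nothing is assumed about the orthogonality, conditioning or algebraic form of its elements.

\begin{theorem}[Arbitrary dictionaries]\label{thm:dict}
Let $\mu$ be the image of $\gamma$ under a $1$-Lipschitz diffeomorphism $\tau$ from $\R^n$ onto an open set $\mathbb D$. Let $f:\mathbb D\to[-1,1]$ be measurable and $\Phi:\mathbb D\to\R^K$ locally Lipschitz. Given $k\ge1$, $S\ge1$ and $\epsilon\in(0,1/2]$, one can compute a surrogate $\hf$ such that, with probability at least $0.99$,
\begin{equation}\label{eq:dict}
\E_\mu(f-\hf)^2\le\E_\mu\big(f-g(A^*\Phi)\big)^2+\epsilon
\end{equation}
for all $1$-Lipschitz $g:\R^k\to\R$ and all $A\in\R^{K\times k}$ with $\E_\mu\|\nabla(A^*\Phi)\|_F^2\le S$.

With $Q=(kS/\epsilon)^{O(S^4/\epsilon^8)}$, the computation takes at most $KQ$ evaluations of $f$, $\Phi$ and $\tau$, and $(K^3+nK)Q$ operations, which include at most $Q$ linear least-squares problems. The points at which $f$ is evaluated can be drawn in advance, independently of $f$ and $\Phi$. Evaluating $\hf$ takes at most $Q$ evaluations of $\Phi$, $\tau$ and $\tau^{-1}$, and none of $f$.
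\end{theorem}

\begin{corollary}[Boolean combinations]\label{cor:bool}
Let $\C$ be a class of $\pm1$-valued functions that satisfies Assumption~\ref{ass}. Suppose that, for some $\Gamma\ge1$, all $p\in\C$ and all $\delta\in(0,1)$, we have $\Pr[p(x)\ne p(x')]\le\Gamma\sqrt\delta$ when $x,x'\sim\gamma$ are $(1-\delta)$-correlated. Then, for any measurable $f:\R^n\to\{\pm1\}$, $\exp(\operatorname{poly}(k,\Gamma,1/\epsilon))$ calls to the base learner and further evaluations of $f$ suffice to obtain, with probability at least $0.99$,
\[
\Pr[f\ne\sign\hf]\le\Pr[f\ne g(p)]+\epsilon\qquad\text{for all }p\in\C^k\text{ and }g:\{\pm1\}^k\to\{\pm1\}.
\]
\end{corollary}

\begin{rem}[Discussion]
The following cases illustrate the scope of these results.
\begin{itemize}
\item Theorem~\ref{thm:dict} covers the uniform measure on $(-1,1)^n$. Take for $\tau$ the Gaussian distribution function, rescaled to $(-1,1)$ and applied in each coordinate.
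\item The dictionary may be the last hidden layer of a fixed network of any depth. The surrogate then competes with every Lipschitz function of $k$ linear readouts of bounded energy.
\item Let $\mu=\gamma$, and consider additive features $p_j=\sum_i\phi_{ji}(x_i)$ with unknown components and total energy at most $S$. Truncating their Hermite expansions at degree $d=O(S/\epsilon^2)$ keeps them additive, does not increase the energy, and changes the error of a clipped link by at most $\epsilon$. We may thus take $K=nd$, and $nQ$ queries suffice.
\item Proposition~\ref{prop:ls} also applies with $K=O(\varrho^2\log(2K_0))$ to the $\ell_1$-ball of radius $\varrho\ge1$ over $K_0$ functions bounded by one. It applies with $K=\varrho^2$ to the ball of radius $\varrho\ge1$ in a reproducing kernel Hilbert space whose kernel is bounded by one \cite{BM}. In both cases the base learner solves a convex program.
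\item If $\mu=\gamma$ and the span of $1$ and $\Phi$ is invariant under the maps $x\mapsto ax+b$, then $\hf$ is a function of $Q$ features from that span. Every downward closed polynomial space has this invariance.
\end{itemize}
\end{rem}

Two aspects of Theorem~\ref{thm:dict} may look wasteful: the size of $Q$, and the use of features outside the dictionary. The next result, proved in Appendix~\ref{app:limits}, addresses both.

\begin{proposition}[Limits]\label{prop:limits}
Let $\mu=\gamma$, and consider algorithms that return a $[-1,1]$-valued surrogate satisfying \eqref{eq:dict} with probability at least $0.99$, for every $f$ and $\Phi$.
\begin{enumerate}
\item[(i)] For $n=K=k$, $S=16k^3$ and $\epsilon=1/4$, every such algorithm needs more than $2^{k-1}$ evaluations of $f$ in the worst case.
\item[(ii)] Let $k=1$, $S=3$ and $\epsilon=10^{-4}$. Suppose that such an algorithm runs in time polynomial in $n$ and $K$, and returns $H(A^*\Phi)$, where $H$ can be evaluated in polynomial time and $A$ has at most a constant number $M$ of columns. Then the following two cases can be distinguished in randomized polynomial time for a given subspace of $\R^{m\times m}$: it contains a nonzero matrix of rank at most two, or all its members satisfy $\|V\|_2\le(10^{-5}/M)\|V\|_F$.
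\end{enumerate}
\end{proposition}

When complex matrices are written as real ones of twice the size, the problem in (ii) contains the best separable state problem with perfect completeness and constant soundness. Harrow and Montanaro \cite{HM} give evidence, based on the exponential time hypothesis, that it has no polynomial-time algorithm.

\begin{rem}[Sampling strategy]
The neighbors matter. From independent samples alone, agnostic learning of a single ReLU of a linear feature already takes time $n^{\operatorname{poly}(1/\epsilon)}$, both for statistical query algorithms and under a standard lattice assumption \cite{DKPZ,DKR}. For linear features, all patches of the class span the same space, and Step 2 of Algorithm~\ref{alg} plays the role of gradient estimation. For general features, the patches of the class vary with the center, which is why Step 2 pairs different centers.
\end{rem}

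\begin{rem}[Proof strategy]
The operator \eqref{eq:operator} controls the correlation of the residual with products of functions evaluated at independent points. In \eqref{eq:model}, all features are evaluated at the same point. The central step, Lemma~\ref{lem:decouple}, converts the second situation into the first, with patches of the features as the factors.
\end{rem}

\begin{rem}[Possible improvements]
The parameters \eqref{eq:params} are chosen for a short proof and are far from practical. We do not know the optimal exponent in $Q$. Nor do we know whether the map $\tau$ in Theorem~\ref{thm:dict} can be replaced by a logarithmic Sobolev inequality together with the conditional sampling used in \cite{EWLC}.
\end{rem}

\section{Related Work}\label{sec:related}

Active subspaces are developed in \cite{Con}, and exact ridge functions are recovered from point queries in \cite{FSV}. The estimator of \cite{EWLC} removes structural assumptions from the estimation of the second-moment matrix, but gives no guarantee for the resulting surrogate. Even the exact active subspace can be a poor ridge subspace \cite{CEHW}. Agnostic guarantees for linear features come from principal components of \emph{smoothed} gradients, used by De, Mossel and Neeman \cite{DMN} for testing and in \cite{DKKTZ} for learning. The latter is the work closest to ours. For linear features it allows more general links and has better bounds. It relies on the fact that a Gaussian vector splits into independent parts inside and outside a subspace, and a general dictionary has no such splitting.

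Nonlinear features have been sought through active manifolds \cite{BGFVH} and through objectives derived from Poincar\'e inequalities \cite{BMPZ}. Convex surrogates for those objectives are studied in \cite{NP}. These methods work with gradient-based criteria, whereas \eqref{eq:dict} compares with the best approximation error itself.

In learning theory, polynomial regression \cite{KOS} competes with every function concentrated on Hermite degrees at most $D$, at a cost of $n^{O(D)}$. Theorem~\ref{thm:main} removes $n$ from the base of the exponential. From random examples, a polynomial threshold function can be learned with error $O(\mathrm{opt}^{1-c})+\epsilon$ \cite{DKKLZ}, and a noiseless intersection of $k$ quadratic thresholds can be learned in time $n^{O(k)}$ for fixed accuracy \cite{DKMRT}. The authors of \cite{DKMRT} ask more broadly which functions of a few nonlinear features are efficiently learnable. Theorem~\ref{thm:main} gives a general sufficient condition when queries are allowed.

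Several of our tools are borrowed. The clipped update is the usual one in regularity lemmas and distribution-specific agnostic boosting \cite{TTV,Fel}, and testing against $\sign\hf$ follows \cite{Fel,GHKRW}. Approximating a matrix or tensor through sampled fibers goes back to \cite{FKV,FKKV}. The averaged products below are rescaled Wick products, and the transform $\M$ is the $S$-transform of Gaussian analysis \cite{Jan}. Combinations of noise operators were used to isolate low degrees in \cite{DMN19}.

\section{Theory}\label{sec:theory}

\subsection{Proof of Theorem~\ref{thm:main}}

The argument has three parts.
\begin{itemize}
\item When the algorithm stops, the residual is nearly uncorrelated with every averaged product whose factors cannot distinguish the patches from their fits.
\item The low-degree part of $g(p)$ can be recovered from a mixture of averaged products of patches of filtered features.
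\item An extrapolation in the scale, applied once to the features and once to the mixture, connects these two statements.
\end{itemize}

Call an admissible pair a \emph{witness} for $\hf$ if
\begin{equation}\label{eq:witness}
|\ip{f-\hf}{g(p)}|>\epsilon/4+\bias(g,p).
\end{equation}
For the analysis only, select a witness, if there is one, at the start of each round and before its centers are drawn. By separability it can be taken from a fixed countable family, so the selection is measurable. We show that the last round has no witness.

For $0<t\le t_0$, define the \emph{averaged product}
\[
W_t(q_1,\dots,q_D)(x):=\E_\zeta\prod_{i=1}^Dq_i(tx+\zeta_i).
\]
For $t\in\T$, let $r_j$ and $\hr_j$ be the patches and final fits at scale $t$ in the last round, and define the seminorm
\[
|q|_t:=\Big(\frac1N\sum_{j=1}^N\ip{r_j-\hr_j}{q}^2\Big)^{1/2}\le2\|q\|.
\]
The first lemma, proved in Appendix~\ref{app:stop}, records the state in which the algorithm stops.

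\begin{lemma}\label{lem:stop}
The cost bounds and the form of $\hf$ in Theorem~\ref{thm:main} hold. With probability at least $0.99$, the safeguard is not used,
\begin{equation}\label{eq:calib}
\|f-\hf\|\le1,\qquad|\ip{f-\hf}{\hf}|\le3\theta,\qquad|\ip{f-\hf}{\sign\hf}|\le3\theta,
\end{equation}
and the following hold in the last round for every $t\in\T$.
\begin{enumerate}
\item[(a)] $|1|_t\le3\theta$, and $|\ip{r_j-\hr_j}{\hr_l}|\le3\theta$ for all $j,l$.
\item[(b)] $\|N^{-1}\sum_jr_j\otimes r_j-\Sigma_t[r]\|_2\le\theta$.
\item[(c)] $N^{-D}\sum_{j_1,\dots,j_D}\ip{r}{W_t(\hr_{j_1},\dots,\hr_{j_D})}^2\le2\theta$.
\item[(d)] If a witness $(g,p)$ was selected, then $\E_u|(p_i)_{t',u}|_t\le37\sqrt\theta$ for all $i\le k$ and $t'\in\T'$.
\end{enumerate}
\end{lemma}

Properties (a)--(c) extend from products of fits to general products, as shown in Appendix~\ref{app:products}.

\begin{lemma}\label{lem:products}
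If (a)--(c) hold at scale $t$, then all $q_1,\dots,q_D$ in the unit ball of $L^2(\gamma)$ satisfy
\[
|\ip{r}{W_t(q_1,\dots,q_D)}|\le\sum_{i=1}^D|q_i|_t+4D\lambda .
\]
\end{lemma}

Next, let $(g,p)$ be admissible and put $\rho=\sqrt{1-t_0^2}$, so that $\rho^{-D}\le2$. For $y\in\R^n$ and $1\le i\le k$, define
\begin{equation}\label{eq:q}
\widetilde p_i:=\sum_{j\le D}\rho^{-j}\Pi_jp_i,\qquad q_{y,i}:=(\widetilde p_i)_{t_0,y}-(\Pi p_i)(y).
\end{equation}
Set also $q_{y,0}:=1$ and $X(y):=\max_{0\le i\le k}\|q_{y,i}\|\ge1$. The following decoupling lemma is proved in Appendix~\ref{app:decouple}.

\begin{lemma}\label{lem:decouple}
With $y\sim\gamma$, we have $\E X^{2D}\le R$. There are a function $G$ and coefficients $c_I(y)$, indexed by $I\in\{0,\dots,k\}^D$, such that
\[
\|g(p)-G\|\le L\|p-\Pi p\|+\epsilon/8,\qquad\sum_I|c_I(y)|\le R,
\]
and such that $P:=\E_y\sum_Ic_I(y)W_{t_0}(q_{y,I_1},\dots,q_{y,I_D})$ satisfies
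\[
\Pi_jG=\big(D(D-1)\big)^{j/2}\,\Pi_jP\qquad\text{for }0\le j\le D .
\]
\end{lemma}

Finally, let $T_a$ be the Ornstein--Uhlenbeck operator \eqref{eq:ou}. Appendix~\ref{app:extra} proves the following.

\begin{lemma}\label{lem:extra}
Let $|\cdot|$ be a seminorm on $L^2(\gamma)$ bounded by $2\|\cdot\|$, and let $0<\sigma\le1/(D+1)$. If $|T_{l\sigma}\psi|\le\sigma^{D+1}$ for $l=1,\dots,D+1$, then $|\Pi_j\psi|\le R\sigma(1+\|\psi\|)$ for $0\le j\le D$.
\end{lemma}

Work on the event of Lemma~\ref{lem:stop}, and suppose that a witness $(g,p)$ was selected in the last round. We use repeatedly that $R$ exceeds $100kD/\epsilon$ and $(D+1)D^D$.

\emph{Step 1: the factors have small seminorm.} Fix $t\in\T$ and set $|\psi|_\star:=\E_y|\psi_{t_0,y}|_t$. This seminorm is at most $2\|\psi\|$, because $\E_y\|\psi_{t_0,y}\|^2=\|\psi\|^2$. By \eqref{eq:ou},
\[
(T_a\psi)_{t_0,y}=\E_\xi\,\psi_{at_0,u},\qquad\text{where }u=\frac{a\rho y+\sqrt{1-a^2}\,\xi}{\sqrt{1-a^2t_0^2}},
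\]
and $u\sim\gamma$ when $y,\xi\sim\gamma$ are independent. Jensen's inequality and Lemma~\ref{lem:stop}(d) therefore give
\[
|T_{l\lambda}p_i|_\star\le37\sqrt\theta=37\lambda^{2D}\le\lambda^{D+1},\qquad l=1,\dots,D+1 .
\]
By Lemma~\ref{lem:extra}, $|\Pi_jp_i|_\star\le2R\lambda$ for $j\le D$. From \eqref{eq:q}, $\|\Pi p_i\|\le1$ and Lemma~\ref{lem:stop}(a), it follows that
\[
\E_y|q_{y,i}|_t\le4(D+1)R\lambda+3\theta .
\]
Summing over $i$, we find that $Y(y):=\max_{0\le i\le k}|q_{y,i}|_t$ satisfies $\E Y\le R^2\lambda$. Also $Y\le2X$, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:XY}
\E[X^{D-1}Y]\le\big(\E Y\cdot\E[X^{2D-2}Y]\big)^{1/2}\le\sqrt{2R^3\lambda}.
\end{equation}

\emph{Step 2: the mixture has small correlation at small scales.} Let $a=ls$ with $1\le l\le D+1$, and let $t=at_0\in\T$. By \eqref{eq:W}, $T_aP$ is obtained from $P$ by replacing $W_{t_0}$ with $W_t$. Applying Lemma~\ref{lem:products} to the functions $q_{y,i}/X(y)$, we get
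\begin{align*}
|\ip{r}{T_aP}|&\le R\,\E\big[DX^{D-1}Y+4D\lambda X^D\big]&&\text{(Lemmas \ref{lem:products} and \ref{lem:decouple})}\\
&\le RD\big(\sqrt{2R^3\lambda}+4R\lambda\big)&&\text{(by \eqref{eq:XY})}\\
&\le R^4s^{D+2}\le s^{D+1}.&&\text{(by \eqref{eq:params})}
\end{align*}

\emph{Step 3: return to the original scale.} By \eqref{eq:W}, $\|P\|\le R\,\E X^D\le R^2$. Lemma~\ref{lem:extra}, applied to the seminorm $|\ip{r}{\cdot}|$, gives $|\ip{r}{\Pi_jP}|\le2R^3s$ for $j\le D$. Since $f-\hf=2r$, Lemma~\ref{lem:decouple} implies
\[
|\ip{f-\hf}{\Pi G}|\le2(D+1)D^D\cdot2R^3s\le4/R\le\epsilon/8 .
\]
Now write $g(p)=\Pi G+\Pi[g(p)-G]+(g(p)-\Pi[g(p)])$ and use $\|f-\hf\|\le1$. This gives
\[
|\ip{f-\hf}{g(p)}|\le\epsilon/8+\|g(p)-G\|+\|g(p)-\Pi[g(p)]\|\le\epsilon/4+\bias(g,p),
\]
which contradicts \eqref{eq:witness}.

Hence no admissible pair satisfies \eqref{eq:witness}. Together with \eqref{eq:calib}, this shows that
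\[
\|f-\hf\|^2-\|f-g(p)\|^2\le2\ip{f-\hf}{g(p)-\hf}\le\epsilon/2+2\bias(g,p)+6\theta ,
\]
which implies \eqref{eq:l2}. Since $|g|\le1$, we also have
\[
\ip{f}{\sign\hf}\ge\E|\hf|-3\theta\ge\ip{\hf}{g(p)}-3\theta\ge\ip{f}{g(p)}-\epsilon/4-\bias(g,p)-3\theta,
\]
which implies \eqref{eq:corr}.\qed

\subsection{Proof of Theorem~\ref{thm:dict}}

Composition with $\tau$ preserves mean squared errors and does not increase the energy. We may therefore assume that $\mu=\gamma$, and compose the final surrogate with $\tau^{-1}$.

Let $\C$ be the span of $1$ and the coordinates of $\Phi$. The clipped class has pseudo-dimension at most $K+1$, so its Rademacher averages are $O(\sqrt{K/m})$ by Haussler's packing bound and Dudley's entropy integral \cite{Hau,LT}. By Proposition~\ref{prop:ls}, linear least squares on $O(K/\alpha^4)$ points is a base learner. One call costs $O((K^3+nK)/\alpha^4)$ operations in addition to the evaluations.

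Given $g$ and $A$ as in the theorem, put $v_0=\E[A^*\Phi]$ and $p=(A^*\Phi-v_0)/\sqrt S$. Then $\E\|\nabla p\|_F^2\le1$, and $\|p\|\le1$ by \eqref{eq:energy}. The link $v\mapsto\clip\,g(v_0+\sqrt S\,v)$ forms an admissible pair with $p$ for $L=\sqrt S$, and clipping can only reduce the distance to $f$. For $D=\lceil64S/\epsilon^2\rceil$, the bias is at most $\epsilon/4$ by \eqref{eq:biasbound}. Theorem~\ref{thm:main}, with $\epsilon/2$ in place of $\epsilon$, gives \eqref{eq:dict} and the stated costs.

Every evaluation of $f$ is either at a fresh Gaussian point or at $\sqrt{1-t^2}\,u_j+tz$, with $t\in\T$ and a fresh $z\sim\gamma$. The safeguard bounds the number of points of each kind, for every round, center and scale. They can thus all be drawn in advance, after enlarging $Q$ polynomially.\qed

\subsection{Proof of Corollary~\ref{cor:bool}}

A function $g:\{\pm1\}^k\to\{\pm1\}$ is $1$-Lipschitz, so it extends to a $1$-Lipschitz function from $\R^k$ to $[-1,1]$. For a $\pm1$-valued $\psi$ and $\delta=1/D$, \eqref{eq:ou} gives
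\[
2\Pr[\psi(x)\ne\psi(x')]=\ip{\psi}{\psi-T_{1-\delta}\psi}\ge\tfrac12\|\psi-\Pi\psi\|^2 .
\]
Apply this to each $p_i$ and, using a union bound, to $g(p)$. With $L=1$, we obtain $\bias(g,p)\le4\sqrt{k\Gamma}\,D^{-1/4}$, which is at most $\epsilon$ for $D=\lceil256k^2\Gamma^2/\epsilon^4\rceil$. The claim follows from \eqref{eq:corr}, since $\Pr[f\ne\psi]=(1-\ip{f}{\psi})/2$.\qed

\appendix

\section{Toolbox}

We use the following standard facts about Gaussian space \cite{Jan}. For $\psi\in L^2(\gamma)$ and $a\in[0,1]$,
\begin{equation}\label{eq:ou}
T_a\psi(x):=\E_{\xi\sim\gamma}\,\psi\big(ax+\sqrt{1-a^2}\,\xi\big)=\sum_{j\ge0}a^j\Pi_j\psi(x).
\end{equation}
A locally Lipschitz $\psi$ with square integrable gradient belongs to $L^2(\gamma)$, and
\begin{equation}\label{eq:energy}
\sum_{j\ge1}j\|\Pi_j\psi\|^2=\E\|\nabla\psi\|_2^2 .
\end{equation}
By hypercontractivity, a polynomial $\psi$ of degree at most $D$ satisfies
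\begin{equation}\label{eq:hyper}
(\E|\psi|^m)^{1/m}\le m^{D/2}\|\psi\|,\qquad m\ge2 .
\end{equation}

For $\psi\in L^2(\gamma)$ and $v\in\R^n$, let $\M\psi(v):=\E_{x\sim\gamma}\psi(x+v)$. This is an entire function of $v$, and $\M$ maps the monic Hermite polynomial with multi-index $\beta$ to $v^\beta$. Thus $\M$ is injective, the Taylor term of degree $j$ of $\M\psi$ is $\M\Pi_j\psi$, and $\M T_a\psi(v)=\M\psi(av)$.

Since the vectors $tx+\zeta_i$ are independent and standard Gaussian, we have, for $0<t\le t_0$ and $a\in(0,1]$,
\begin{equation}\label{eq:W}
\|W_t(q_1,\dots,q_D)\|\le\prod_i\|q_i\|,\quad\M W_t(q_1,\dots,q_D)(v)=\prod_i\M q_i(tv),\quad T_aW_t=W_{at}.
\end{equation}
The first statement uses Jensen's inequality. The third follows from the second and the injectivity of $\M$.

\section{Proofs of Propositions~\ref{prop:conc} and~\ref{prop:ls}}\label{app:props}

For Proposition~\ref{prop:conc}, note that $v\otimes v$ has Hilbert--Schmidt norm at most one. By independence, the expected squared Hilbert--Schmidt norm of the deviation is at most $1/N$. This norm dominates the operator norm, so Markov's inequality gives the claim.

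For Proposition~\ref{prop:ls}, use the subscript $m$ for empirical norms and inner products. Let $p$ satisfy \eqref{eq:premise}, and put $q=\pm p_{t,u}/\max(1,\|p_{t,u}\|)$, with the sign chosen so that $\ip{\phi}{q}\ge\alpha$. Since $\|q\|\le1$, the inequalities of Markov and Chebyshev show that $\|q\|_m^2\le8$ and $\ip{\phi}{q}_m\ge\alpha/2$ with probability at least $3/4$. The function $\alpha q/16$ is a candidate in the minimization, and on this event
\[
\|\phi-\alpha q/16\|_m^2\le\|\phi\|_m^2-\alpha^2/32 .
\]
Clipping does not increase the empirical error, so
\[
2\ip{\phi}{h}_m\ge\|\phi\|_m^2-\|\phi-h\|_m^2\ge\alpha^2/32-\alpha^2/320\ge0.028\,\alpha^2 .
\]
The supremum of $\ip{\phi}{h'}_m-\ip{\phi}{h'}$ over clipped patches $h'$ of members of $\C$ is nonnegative, because $0\in\C$. By symmetrization and contraction \cite{LT}, its mean is at most $2\sqrt{K/m}$. With probability at least $3/4$ it is therefore at most $8\sqrt{K/m}\le0.004\,\alpha^2$. On both events, $\ip{\phi}{h}\ge\alpha^2/100$.\qed

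\section{Proof of Lemma~\ref{lem:stop}}\label{app:stop}

Because of the safeguard, the numbers of tests and of calls to the base learner are $\theta^{-O(1)}$. The fits at one scale of one round form a single circuit over outputs of the base learner, with a bounded number of gates for each test that fires. Each update of $\hf$ adds $D$ shifted and rescaled copies of such a circuit, or a bounded number of gates. All circuits thus have size $\theta^{-O(1)}$. As $\theta^{-1}=(kLD/\epsilon)^{O(D^4)}$, the cost bounds and the form of $\hf$ follow.

When a witness has been selected, write $v_u=(p_i)_{t',u}/\max(1,\|(p_i)_{t',u}\|)$, suppressing $i$ and $t'$. Consider the following events.
\begin{itemize}
\item[$\mathcal E_1$:] Every average computed in a test is within $\theta$ of its mean. By Hoeffding's inequality, one average fails with conditional probability at most $2e^{-N\theta^2/8}$.
\item[$\mathcal E_2$:] In every batch of $N$ calls for which \eqref{eq:premise} holds, some output satisfies $|\ip{\phi}{h}|\ge\alpha^2/100$. One batch fails with conditional probability at most $2^{-N}$.
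\item[$\mathcal E_3$:] Whenever a random product satisfies $|\ip{f-\hf}{h}|>3\theta$ with probability at least $\theta$, one of the $N$ products drawn at that scale does. One batch fails with conditional probability at most $e^{-N\theta}$.
\item[$\mathcal E_4$:] In every round, the bound of Proposition~\ref{prop:conc} holds for $r_{t,u}$ with each $t\in\T$, and for $v_u$ with each $i$ and $t'$. Both $r$ and the witness are fixed before the centers are drawn, so one bound fails with conditional probability at most $\theta^3$.
\end{itemize}
The total failure probability is at most $\theta^{-O(1)}e^{-1/\theta}+2(k+1)(D+1)\theta$, which is below $0.01$ for large $C_0$. Assume from now on that all four events hold.

If a test fires, then $\sign(c)\ip{\psi-\widehat\psi}{h}\ge\theta$. Since $\|h\|\le1$ and clipping does not increase the distance to $\psi$, the quantity $\|\psi-\widehat\psi\|^2$ falls by at least $\theta^2$. It starts at no more than one. Hence there are at most $\theta^{-2}+1$ rounds, and at most $N\theta^{-2}+1$ sweeps per scale. In particular the safeguard is not used, and $\|f-\hf\|\le1$.

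If a test does not fire, then $|\ip{\psi-\widehat\psi}{h}|\le3\theta$. This gives \eqref{eq:calib} and (a). Property (b) is part of $\mathcal E_4$. No product fires in the last round, so $\mathcal E_3$ and $|\ip{r}{h}|\le1$ give
\[
\E_h\ip{r}{h}^2\le\theta+(3\theta/2)^2\le2\theta .
\]
Jensen's inequality in $\zeta$ then yields (c).

For (d), consider the last sweep at scale $t$, with $\phi=(r_j-\hr_j)/2$. Every output of the base learner satisfies $|\ip{\phi}{h}|\le3\theta/2<\alpha^2/100$. By $\mathcal E_2$, condition \eqref{eq:premise} fails, and so $|\ip{r_j-\hr_j}{v_{u_l}}|\le2\alpha=26\sqrt\theta$ for all $j,l$. The operator norm bound in $\mathcal E_4$ applies to all vectors, including those that depend on the centers. Since $\|r_j-\hr_j\|\le2$, it gives
\[
\E_u\ip{r_j-\hr_j}{v_u}^2\le676\,\theta+4\theta .
\]
Averaging over $j$, we get $\E_u|v_u|_t^2\le680\,\theta$. Finally, $\E_u\max(1,\|(p_i)_{t',u}\|)^2\le1+\|p_i\|^2\le2$, and the Cauchy--Schwarz inequality gives $\E_u|(p_i)_{t',u}|_t\le\sqrt{1360\,\theta}\le37\sqrt\theta$.\qed

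\section{Proof of Lemma~\ref{lem:products}}\label{app:products}

Let $z_i=tx+\zeta_i$, and consider the multilinear form
\[
\Lambda(q_1,\dots,q_D):=\ip{r}{W_t(q_1,\dots,q_D)}=\E\Big[r(x)\prod_iq_i(z_i)\Big].
\]
Fix $i$ and put $u=(x-tz_i)/\sqrt{1-t^2}$. A covariance computation shows that $u\sim\gamma$ and that $z_i$ is independent of $(u,(z_l)_{l\ne i})$. Also $r(x)=r_{t,u}(z_i)$. Integrating over $z_i$ first and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:fiber}
|\Lambda(q_1,\dots,q_D)|=\Big|\E\Big[\ip{r_{t,u}}{q_i}\prod_{l\ne i}q_l(z_l)\Big]\Big|\le\ip{q_i}{\Sigma_t[r]q_i}^{1/2}\prod_{l\ne i}\|q_l\| .
\end{equation}

We now replace each factor by a combination of the fits. Define $U:\R^N\to L^2(\gamma)$ by $Uc=N^{-1/2}\sum_jc_j\hr_j$. For $\|q\|\le1$, set
\[
c=(U^*U+\lambda^2I)^{-1}U^*q,\qquad q'=Uc,\qquad e=q-q' .
\]
The singular value decomposition of $U$ shows that
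\[
\|c\|_2\le\frac1{2\lambda},\qquad\|q'\|\le1,\qquad\|e\|\le1,\qquad\|U^*e\|_2=\lambda^2\|c\|_2\le\frac\lambda2 .
\]
By (a), $|q'|_t\le3\theta N^{-1/2}\sum_j|c_j|\le3\theta/(2\lambda)$. Therefore
\begin{align*}
\ip{e}{\Sigma_t[r]e}^{1/2}&\le\sqrt\theta+\Big(\frac1N\sum_j\ip{r_j}{e}^2\Big)^{1/2}&&\text{(by (b))}\\
&\le\sqrt\theta+\|U^*e\|_2+|q|_t+|q'|_t&&\text{(triangle inequality)}\\
&\le|q|_t+3\lambda .&&(\theta\le\lambda^2)
\end{align*}
Replacing the factors one at a time and applying \eqref{eq:fiber} at each step, we find that
\[
|\Lambda(q_1,\dots,q_D)-\Lambda(q_1',\dots,q_D')|\le\sum_i|q_i|_t+3D\lambda .
\]
Finally, expand each $q_i'$ in the fits. The Cauchy--Schwarz inequality and (c) give
\[
|\Lambda(q_1',\dots,q_D')|\le(2\lambda)^{-D}\sqrt{2\theta}\le\lambda^{D}\le\lambda .
\]
Adding the last two bounds proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:decouple}}\label{app:decouple}

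Write $\bar p=\Pi p$, so that $T_\rho\widetilde p_i=\bar p_i$ and $\|\widetilde p_i\|\le2$. For $v\in\R^n$,
\[
\M\big[(\widetilde p_i)_{t_0,y}\big](v)=\E_z\,\widetilde p_i(\rho y+t_0v+t_0z)=\bar p_i(y+t_0v/\rho).
\]
Hence, for $1\le i\le k$,
\begin{equation}\label{eq:increment}
\M q_{y,i}(t_0v)=\bar p_i(y+\kappa v)-\bar p_i(y),\qquad\kappa:=\frac{t_0^2}{\rho}=\frac1{\sqrt{D(D-1)}} .
\end{equation}
Taking $v=0$ shows that $q_{y,i}$ is the patch $(\widetilde p_i)_{t_0,y}$ minus its mean, so its norm is at most that of the patch. By Jensen's inequality and \eqref{eq:hyper},
\[
\E X^{2D}\le1+\sum_{i=1}^k\E|\widetilde p_i|^{2D}\le1+k\,4^D(2D)^{D^2}\le R .
\]

Let $\nu=\epsilon/(8L\sqrt k)$, let $g_\nu$ be the convolution of $g$ with $\mathcal N(0,\nu^2I_k)$, and set $G=g_\nu(\bar p)$. Since $|g-g_\nu|\le L\nu\sqrt k=\epsilon/8$, we have $\|g(p)-G\|\le L\|p-\bar p\|+\epsilon/8$. Differentiating the Gaussian kernel and using $|g|\le1$, we see that every partial derivative of $g_\nu$ of order $m$ is bounded by $\nu^{-m}\sqrt{m!}$.

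For $I=(i_1,\dots,i_m,0,\dots,0)$ with $0\le m\le D$ and $i_1,\dots,i_m\ge1$, define
\[
c_I(y):=\frac1{m!}\,(\partial_{i_1}\cdots\partial_{i_m}g_\nu)(\bar p(y)),
\]
and set $c_I=0$ for all other $I$. Then $\sum_I|c_I(y)|\le(D+1)(k/\nu)^D\le R$. By \eqref{eq:W} and the moment bound on $X$, the expectation defining $P$ converges in $L^2(\gamma)$. By \eqref{eq:W} and \eqref{eq:increment},
\[
\M P(v)=\E_y\sum_{m=0}^D\frac1{m!}\,\nabla^mg_\nu(\bar p(y))\big[\bar p(y+\kappa v)-\bar p(y)\big]^{\otimes m}.
\]
The sum is the Taylor polynomial of $g_\nu$ about $\bar p(y)$, evaluated at $\bar p(y+\kappa v)$. The derivatives of $g_\nu$ of order $D+1$ are bounded and $\bar p$ is a polynomial. Therefore, as $v\to0$,
\[
\M P(v)=\E_y\,g_\nu(\bar p(y+\kappa v))+O(\|v\|_2^{D+1})=\M G(\kappa v)+O(\|v\|_2^{D+1}).
\]
The implied constant may depend on $n$, which is harmless because we only compare Taylor coefficients. For $j\le D$, they give $\M\Pi_jP=\kappa^j\M\Pi_jG$. Since $\M$ is injective, $\Pi_jP=\kappa^j\Pi_jG$.\qed

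\section{Proof of Lemma~\ref{lem:extra}}\label{app:extra}

Consider the $L^2(\gamma)$-valued polynomial $F(w)=\sum_{j\le D}w^j\sigma^j\Pi_j\psi$. By \eqref{eq:ou} and orthogonality, $\|T_{l\sigma}\psi-F(l)\|\le(l\sigma)^{D+1}\|\psi\|$. Hence
\[
|F(l)|\le2(D+1)^{D+1}\sigma^{D+1}(1+\|\psi\|),\qquad l=1,\dots,D+1 .
\]
The Lagrange polynomials $\prod_{i\ne l}(w-i)/(l-i)$ for these nodes have coefficients bounded by $\prod_{i\le D+1}(1+i)=(D+2)!$. Interpolating $F$, we conclude that
\[
\sigma^j|\Pi_j\psi|\le2(D+1)^{D+2}(D+2)!\;\sigma^{D+1}(1+\|\psi\|)\le R\,\sigma^{D+1}(1+\|\psi\|).
\]
It remains to divide by $\sigma^j\ge\sigma^D$.\qed

\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

\emph{Part (i).} Let $\Phi(x)=x$ and $A=4kI_k$, so that the energy is $16k^3$. Give each orthant an independent random sign, and let $g(v)$ be the sign of the orthant of $v$ times $\min(1,\min_i|v_i|)$. This function is $1$-Lipschitz, so the optimal error for $f(x)=g(4kx)$ is zero. A union bound gives $\Pr[\min_i|x_i|<1/(4k)]\le0.2$, and hence $\|f\|^2\ge0.8$.

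After at most $2^{k-1}$ evaluations, the signs of at least half of the orthants are still uniformly random. By symmetry, the expected error of any surrogate is then at least $0.4$. An algorithm satisfying \eqref{eq:dict} would have expected error at most $1/4+4\cdot0.01<0.4$.

\emph{Part (ii).} Let $V_1,\dots,V_K$ be a Frobenius-orthonormal basis of the given subspace, and write the Gaussian input as $(x_0,\xi,x,x')\in\R\times\R^K\times\R^m\times\R^m$. Put $\vartheta=\frac\pi4(1+\clip x_0)$, and define
\[
\Phi_i=\sin\vartheta\cdot x^*V_ix'+\cos\vartheta\cdot\xi_i,\qquad f=1_{x_0\ge1}-1_{x_0\le-1}.
\]
For a unit vector $w$, the feature $w^*\Phi$ has energy at most $2+(\pi/4)^2\le3$.

Suppose first that $V=\sum_iw_iV_i$ has rank at most two, with singular values $\sigma_1^2+\sigma_2^2=1$. Then
\[
\E\cos(2x^*Vx')=\prod_{i=1}^2(1+4\sigma_i^2)^{-1/2}\ge\frac13,\qquad\E\cos(2w^*\xi)=e^{-2}.
\]
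It follows that $\ip{f}{\cos(2w^*\Phi)}\ge\Pr[x_0\ge1]\,(1/3-e^{-2})\ge0.03$. The link $0.03\cos(2\,\cdot)$ thus has error at most $\|f\|^2-9\cdot10^{-4}$. With probability at least $0.99$, the surrogate has error at most $\|f\|^2-8\cdot10^{-4}$.

Suppose next that $\|V\|_2\le\delta\|V\|_F$ throughout the subspace, with $\delta=10^{-5}/M$. After changing $H$, we may assume that $A$ has orthonormal columns, corresponding to matrices $V_1',V_2',\dots$ in the subspace. Given $x_0$ and $x'$, the vector $A^*\Phi$ is centered Gaussian with covariance $I+\sin^2\vartheta\,(Z-I)$, where $Z_{ij}=(V_i'x')^*V_j'x'$. Here $\E Z=I$ and $\operatorname{Var}Z_{ij}\le2\|(V_i')^*V_j'\|_F^2\le2\delta^2$, so that $\E\|Z-I\|_F\le\sqrt2M\delta$.

The total variation distance between $\mathcal N(0,I+E)$ and $\mathcal N(0,I)$ is at most $2\|E\|_F$. This follows from Pinsker's inequality when $\|E\|_F\le1/2$, and is trivial otherwise. Since $f$ depends only on $x_0$ and has mean zero, and $|H|\le1$, we get $|\ip{f}{H(A^*\Phi)}|\le4\sqrt2M\delta$. Every surrogate of the stated form therefore has error at least $\|f\|^2-1.2\cdot10^{-4}$.

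A constant number of random samples estimates the error of the returned surrogate accurately enough to tell the two cases apart.\qed

\end{document}
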